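# Parallel and Exact Small Sample Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm whose analysis uses only $m$ expectations can be derandomized by any small distribution with the same $m$ expectations. Koller and Megiddo constructed one on $m+1$ points by a sequential use of Carathéodory's theorem. Karger and Koller gave a parallel (NC) construction, but its expectations are only approximately correct.

We give a deterministic NC construction in which all $m$ expectations are *exact* and the support has at most $(1+\varepsilon)(m+1)$ points, for every $\varepsilon\ge 1/\mathrm{polylog}$. It applies to all statistics computed by weighted automata, which include independence constraints. It rests on a new step that performs many Carathéodory eliminations at once, and uses the cluster-and-prune recursion of Maalouf, Jubran and Feldman to save processors.

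We also compute a Carathéodory set of the optimal size in $\sqrt m\cdot\mathrm{polylog}$ randomized parallel time. As a further application, the Beck–Fiala bound $2t-1$ is attained in deterministic NC.

## 1 Introduction and Motivation

Let $X=(X_1,\dots,X_N)$ be independent random variables with finite ranges, and let $f_1,\dots,f_m$ be real functions of $X$. An *exact sample space* is a distribution $\nu$ on the outcomes of $X$ such that

$$\mathbb E_{\omega\sim\nu}f_j(\omega)=\mathbb E f_j(X)\qquad\text{for every } j\in[m].\tag{1}$$

If the support of $\nu$ is small, a random experiment can be replaced by trying all its points. To derandomize a parallel algorithm in this way, $\nu$ itself must be built in parallel.

### 1.1 Related work

**Exact but sequential.** Carathéodory's theorem gives a solution of (1) on $m+1$ points. Koller and Megiddo [KM94] find one by repeatedly turning a nonnegative solution of a linear system into a basic one. This operation is called *basis crashing*. Its fast implementations [BM98] still eliminate one coordinate after another.

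**Parallel but approximate.** Karger and Koller [KK97] replaced basis crashing by an approximate NC procedure. They handle events recognized by finite automata, up to a small relative error. Later automata-fooling methods [MRS01, Siv02, Har17] also have an error, and their cost is polynomial in its inverse. To our knowledge, the exact problem has remained open in NC, even for $k$-wise independent bits with arbitrary biases and spaces of near-optimal size.

**Other routes.** General linear programming is P-complete [DLR79]. The parallel time of interior point methods grows polynomially with the bit length [GPST92]. Reweighting a random sample by least squares gives exact positive rules, but it requires randomness and substantial oversampling [MN22].

**Cluster and prune.** Maalouf, Jubran and Feldman [MJF19] split a weighted set into clusters, apply Carathéodory's theorem to the cluster means, and discard whole clusters. Litterer and Lyons [LL12] used a similar recursion for cubature. The recursion loses nothing and has logarithmically many rounds. Each round, however, makes $\Omega(m)$ consecutive eliminations.

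### 1.2 Our contribution

This leads to the question: *can a small sample space be exact and also constructible in parallel?* We show that it can, by giving:

(i) A deterministic NC algorithm that turns a solution of a system of $m$ equations with bounded nonnegative solutions into an exact solution with support at most $(1+\varepsilon)m$; see Theorem 6.

(ii) A randomized algorithm that does this in parallel time $\tilde O(1/\varepsilon)$, and finds a basic solution in time $\tilde O(\sqrt m)$; see Theorem 8.

(iii) Exact sample spaces of size at most $(1+\varepsilon)(m+1)$ in deterministic NC; see Theorem 9.

(iv) A deterministic NC algorithm for the Beck–Fiala theorem; see Theorem 11.

We do not show that size exactly $m+1$ is attainable in NC. The powers of the logarithms in our bounds are large, and we make no practical claims.

### 1.3 Approach: cluster means meet simultaneous eliminations

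The recursion of [MJF19] sees a cluster only through its mean. It keeps the number of processors nearly linear in the number of points, by reducing a listed weighted set to instances with $O(m)$ points.

The difficulty lies in those small instances. Many weights must reach zero exactly, while no weight becomes negative. Which weight reaches zero first may depend on exponentially small differences, and each elimination disturbs those differences for the others.

**Step I:** Replace the points by $O(m)$ cluster means.

**Step II:** Perturb their weights without changing the total mean. Most eliminations then have a clear winner: every relevant difference is large compared with *its own* sensitivity, however small that is.

**Step III:** Select many winners that are robustly independent. Adjust their elimination directions so that none affects another winner.

**Step IV:** Apply many of these directions together. Apply others backwards, to cancel the accumulated side effects.

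**Step V:** Discard the clusters of weight zero, shorten the numbers, and repeat.

**Paper organization.** Section 2 fixes notation. Sections 3 and 4 give the deterministic and randomized algorithms. Sections 5 and 6 give the applications, and Section 7 lists open problems. Proofs are in the Appendix.

## 2 Notation and Preliminaries

We count bit operations. NC means polylogarithmic time on polynomially many processors, and $\tilde O$ hides polylogarithmic factors in the input length. Ranks, inverses, pseudoinverses and orthogonal projections over $\mathbb Q$ are computable in NC [Csa76, Mul87]. So is a polynomial-size space of $k$ pairwise independent bits of mean $p$, when $1/p$ is a polynomially bounded power of two (cf. [Lub86]).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. When working in $\mathbb R^n$ we put $\ell=\lceil\log_2 4n\rceil$.

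**Definition 1 (Carathéodory set).** An *instance* consists of $A\in\mathbb Z^{m\times n}$ whose row space contains the all-ones vector $\mathbf 1$, a vector $b\in\mathbb Z^m$, and a rational $x\ge0$ with $Ax=b$. We give $x$ over a common denominator, and let $L$ bound the length of every integer in the input. A *Carathéodory set of size $s$* is a vector $y\ge 0$ with $Ay=b$, $\operatorname{supp}y\subseteq\operatorname{supp}x$ and $|\operatorname{supp}y|\le s$.

A weighted set of rational points in dimension $m-1$ is such an instance, after appending a row of ones and clearing denominators.

**Definition 2 (pruning vector).** A *pruning vector* for a rational subspace $V\subseteq\mathbb R^n$ is a nonnegative vector $u\in\mathbf 1+V$.

If $x>0$ and $V=\{z:A(x\circ z)=0\}$, then $x\circ u$ is again a solution. For nonzero $z\in V$ and $j$ maximizing $|z_j|$, the vector $\mathbf 1-z/z_j$ is a pruning vector with a zero. We call this a *single elimination*.

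We use the approximate construction as a tool.

**Theorem 3 ([KK97, MRS01, Siv02]).** *Consider independent variables with explicit finite rational distributions, a list of deterministic layered automata that read them in order, and $1/\eta$ in unary. In NC one can list a distribution on their outcomes that preserves each acceptance probability up to $\pm\eta$.*

## 3 Parallel Carathéodory Set

The main new ingredient implements Steps II–IV.

**Lemma 4 (simultaneous elimination).** *There is an absolute constant $C$ such that, given a nonzero subspace $V\subseteq\mathbb R^n$ of dimension $\rho n$, a pruning vector with at least $(\rho/\ell)^Cn$ zeros can be computed in NC.*

*Proof.* See Appendix B. ∎

Each call may multiply the bit length by a polynomial factor. The next lemma resets it.

**Lemma 5 (shortening).** *Any solution $x\ge 0$ can be replaced in NC by a solution $x'\ge0$ with $\operatorname{supp}x'\subseteq\operatorname{supp}x$. Its numerators and common denominator have length $(mL_0\ell)^{O(1)}$, where $L_0$ bounds the entry lengths of $A$ and $b$ only. The number of processors is $n(mL\ell)^{O(1)}$.*

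*Proof.* See Appendix A. ∎

> **Algorithm 1:** Parallel-Carathéodory$(A,b,x,\varepsilon)$
>
> Prune$(A,b,x,\varepsilon)$ does the following. While $|\operatorname{supp}x|>(1+\varepsilon)m$, it applies Lemma 4 on the support, sets $x:=x\circ u$, and shortens $x$.
>
> 1. **While** $|\operatorname{supp}x|>8m$:
>    - Split the support into $4m$ clusters of nearly equal size.
>    - Compute the total weight and the mean column of each cluster.
>    - Run Prune on these weighted means with $\varepsilon=1$.
>    - Rescale each cluster to its new total weight, and shorten $x$.
> 2. Run Prune$(A,b,x,\varepsilon)$, shorten the result, and **return** it.

**Theorem 6 (parallel booster).** *For $0<\varepsilon\le1$, Algorithm 1 computes a Carathéodory set of size $(1+\varepsilon)m$. It is deterministic and takes time $(\log(2nmL)/\varepsilon)^{O(1)}$ on $n(mL\ell)^{O(1)}$ processors. The length of its output is polynomial in that of $(A,b)$ alone.*

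*Proof.* See Appendix B. ∎

**Tuning for the smallest support.** Take $\varepsilon\approx m^{-c}$ for a small constant $c>0$, and finish with at most $\varepsilon m$ single eliminations, shortening after each. This gives size $m$ in deterministic time $\tilde O(m^{1-c})$.

## 4 Randomized Carathéodory

With randomness, the elimination directions can be decoupled exactly on all coordinates where they are large. This improves the dependence on $\varepsilon$.

**Lemma 7.** *Let $\dim V=d\ge1$. In expected polylogarithmic time, on polynomially many processors, one can compute a pruning vector that vanishes on $\max\{1,\Omega(d^2/(n\ell^{13}))\}$ coordinates that are linearly independent as functionals on $V$.*

**Theorem 8.** *On $n(mL\ell)^{O(1)}$ processors, a Las Vegas algorithm computes a Carathéodory set of size $(1+\varepsilon)m$ in expected time $\tilde O(1/\varepsilon)$. It computes one supported on linearly independent columns, hence of size $m$, in expected time $\tilde O(\sqrt m)$.*

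*Proofs.* See Appendix C. ∎

## 5 From Carathéodory to Sample Spaces

An *automaton statistic* is a function

$$f(\omega)=\alpha^TM_1(\omega_1)\cdots M_N(\omega_N)\beta$$

given by explicit rational vectors and matrices. Negative entries are allowed. Examples are the indicator that specified variables take specified values, and the indicator that a finite automaton accepts.

Fix such statistics $f_1,\dots,f_m$. For an interval $I\subseteq[N]$, let $\Phi_I(\omega)$ list the constant $1$ and all entries of $\prod_{i\in I}M_i(\omega_i)$, for all $m$ statistics.

The outcomes that agree on $I$ form a cluster whose mean is a linear function of $\Phi_I$. A Carathéodory set for $\Phi_I$ thus discards whole clusters of exponential size without changing any expectation. We do this on disjoint intervals simultaneously, along the binary tree used in [KK97].

> **Algorithm 2:** Exact-Space$(X,f_1,\dots,f_m,\varepsilon)$
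>
> 1. Build a balanced binary tree of intervals on $[N]$. At leaf $i$, store the law of $X_i$.
> 2. For each internal node $I$, level by level, take the product of its children's distributions. Reduce it by Algorithm 1, with columns $\Phi_I(\omega)$ and $\varepsilon=1$.
> 3. Reduce the root's distribution by Algorithm 1, with columns $(1,f_1(\omega),\dots,f_m(\omega))$ and the given $\varepsilon$. **Return** it.

**Theorem 9.** *For independent variables with explicit finite rational distributions and $m$ automaton statistics, Algorithm 2 returns a distribution satisfying (1) on at most $(1+\varepsilon)(m+1)$ points. It runs in deterministic NC whenever $1/\varepsilon$ is polylogarithmic. Support $m+1$ is attainable in expected parallel time $\tilde O(\sqrt m)$.*

*Proof.* See Appendix D. ∎

Taking the nonconstant multilinear monomials of degree at most $k$ as statistics gives the following.

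**Corollary 10.** *For fixed $k$ and $\varepsilon>0$, exactly $k$-wise independent bits with arbitrary rational biases can be constructed in NC on at most $(1+\varepsilon)\sum_{j\le k}\binom Nj$ points.*

Karloff and Mansour [KM97] showed that $\sum_{j\le k}\binom Nj$ points are necessary for some biases.

## 6 From Carathéodory to Rounding

Beck and Fiala [BF81] color a set system by repeatedly passing to a basic solution. Their argument has enough slack for our algorithms.

**Theorem 11.** *Given a set system in which every element lies in at most $t\ge1$ sets, one can compute in deterministic NC a $\pm1$ coloring in which every set has sum at most $2t-1$ in absolute value.*

*Proof.* See Appendix D. ∎

## 7 Conclusion and Future Work

Exact sample spaces can be built in NC at a cost of a factor $1+\varepsilon$ in size. Three questions remain:

(a) Is basis crashing with no slack in NC or RNC?

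(b) Can Theorem 8 be derandomized?

(c) Can the total work match that of the sequential algorithms?

## Appendix A: Parallel Tools

Call a quantity *negligible* if it can be made smaller than $(2n)^{-C}$ for any prescribed constant $C$.

**Lemma 12 (additive tests).** *Let $\xi_1,\dots,\xi_n$ be independent with explicit finite rational distributions. Consider polynomially many tests $\sum_i h_i(\xi_i)$ with rational $|h_i|\le1$. In NC one can list a distribution on the outcomes under which each test can be coupled with its true law, up to negligible error and with negligible failure probability.*

*Proof.* Round each term to a multiple of $\eta/n$. An automaton with polynomially many states computes the rounded sum. Apply Theorem 3 to each final state, with an error small enough that the total variation distance is at most $\eta$. ∎

Whenever we use this lemma or pairwise independence, we examine all outcomes in parallel and select a suitable one.

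**Lemma 13 (thinning).** *Suppose that $k$ items carry interactions $\iota(a,a')\ge0$ with $\sum_{a'\ne a}\iota(a,a')\le K$ for every $a$. Let $0<\kappa\le K$, with $K/\kappa$ polynomially bounded. In NC one can select at least $\kappa k/(8K)$ items among which all these sums are at most $\kappa$.*

*Proof.* Sample pairwise independently at a rate $p\in(\kappa/4K,\kappa/2K]$. Given that $a$ is sampled, its expected sum is at most $\kappa/2$. Delete the sampled items whose sum exceeds $\kappa$. In expectation at least $pk/2$ remain. ∎

The next lemma is a weak but parallel form of restricted invertibility [BT87]. Its iteration resembles the golfing scheme of [Gro11].

**Lemma 14.** *Let $G$ be a $k\times k$ matrix, $k\le n$, with $0\preceq G\preceq I$. Suppose that $G_{ii}\ge\lambda>0$ and $\sum_{j\ne i}G_{ij}^2\le\kappa\le\lambda^4/(64\ell)$ for every $i$. In NC one can find $J$ with $|J|\ge k/2$ and $G_{JJ}\succeq\frac{\lambda^4}{768\ell^3}I$.*

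*Proof.* Let $\Delta$ be the diagonal of $G$, and put $W=I-G\Delta^{-1}$. Then $\|W\|\le1/\lambda$, and every column of $W$ has squared norm at most $\kappa/\lambda^2$.

Let $P$ be the diagonal indicator of a pairwise independent set of rate $p\in(\frac1{8\ell},\frac1{4\ell}]$. Put

$$R=I-P/p,\qquad \theta=p\lambda^4/24,\qquad H=\big(I+(G+P)/\theta\big)^{-1}.$$

We claim that $\mathbb EH\preceq I/4$. Fix a unit vector $v$ and let $w=Wv$. Then

$$v=v_0+Gv_1+Pv_2,\qquad v_0=WRw,\quad v_1=\Delta^{-1}(v+Rw),\quad v_2=Pw/p.$$

Take the inner product with $y=Hv$. Cauchy–Schwarz gives

$$v^THv\le\big(|v_0|^2+\theta|v_1|^2+\theta|v_2|^2\big)^{1/2}\,(y^TH^{-1}y)^{1/2}.$$

Since $y^TH^{-1}y=v^THv$, we get $v^THv\le|v_0|^2+\theta|v_1|^2+\theta|v_2|^2$. The diagonal entries of $R$ are uncorrelated, with mean zero and variance at most $1/p$. Hence

$$\mathbb E|v_0|^2\le\frac{\kappa}{p\lambda^4}\le\frac18,\qquad \mathbb E|v_1|^2\le\frac2{p\lambda^4},\qquad \mathbb E|v_2|^2\le\frac1{p\lambda^4}.$$

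This proves the claim.

Since $H^2\preceq H$, every matrix $F$ satisfies $\mathbb E\|HF\|_F^2\le\|F\|_F^2/4$. By Markov's inequality, some outcome selects at most $2pk$ indices and has $\|HF\|_F^2\le\|F\|_F^2/2$. Starting from $F=I$, choose $\ell$ such outcomes in succession. Then $\|H_\ell\cdots H_1\|\le1/2$.

Let $J$ consist of the indices never selected, so $|J|\ge k/2$. For a unit vector $v$ supported on $J$,

$$|(I-H_t)v|^2\le v^T(I-H_t)v\le v^TGv/\theta .$$

The identity $I-H_\ell\cdots H_1=\sum_tH_\ell\cdots H_{t+1}(I-H_t)$ now gives $1/2\le\ell\sqrt{v^TGv/\theta}$. Thus $v^TGv\ge\theta/(4\ell^2)$, as required. ∎

**Proof of Lemma 5.** By the standard determinant bounds, there is a power of two $\Gamma\ge2$ with $\log\Gamma=(mL_0\ell)^{O(1)}$ and the following properties for every column set $S$:

- $\|A\|$, $\sqrt n$ and $\|A_S^+\|$ are at most $\Gamma$.
- The distance from $b$ to the range of $A_S$ is zero or at least $1/\Gamma$.

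Put $t_r=\Gamma^{-4r}$ and $S_r=\{i:x_i\ge t_r\}$. For some $r\le m$, the matrices $A_{S_r}$ and $A_{S_{r+1}}$ have the same range. Round $x$ down to multiples of $t_{r+1}$. The result $\hat x$ is supported on $S_{r+1}$, and

$$|b-A\hat x|\le t_r/\Gamma^2<1/\Gamma .$$

Hence $b$ lies in that common range. Set $x'=\hat x+A_{S_r}^+(b-A\hat x)$. The correction has norm at most $t_r/\Gamma$ and is supported on $S_r$, where $\hat x_i\ge t_r$. So $x'\ge0$ and $Ax'=b$.

The ranks and the pseudoinverse are obtained from the $m\times m$ matrices $A_SA_S^T$. This bounds the denominator and the number of processors. The numerators are bounded because $\sum_ix'_i$ is determined by $(A,b)$. ∎

## Appendix B: Parallel Carathéodory Set

**Proof of Lemma 4.** Call a number *moderate* if it and its inverse are at most $(\ell/\rho)^{O(1)}$. Since $\rho\ge1/n$, moderate numbers are polynomially bounded. Each selection below retains a moderate fraction of the indices.

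Let $\Pi$ be the orthogonal projection onto $V$, and let $B=\{a:\Pi_{aa}\ge\rho/2\}$. Since $\operatorname{tr}\Pi=\rho n$, we have $|B|\ge\rho n/2$. For $a\in B$ put

$$g_a=\Pi e_a/\Pi_{aa},\qquad S_a=\{i:|g_a(i)|\ge1/12\}.$$

Then $g_a(a)=1$ and $|g_a|^2\le2/\rho$, and the matrix with columns $g_a$ has norm at most $2/\rho$. It follows that $|S_a|\le s:=288/\rho$, and that each $i$ lies in at most $576/\rho^2$ of the sets $S_a$.

*Part 1: clear winners.* For distinct $i,j\in S_a$, define

$$\varphi_{aij}=e_i-\frac{g_a(i)}{g_a(j)}\,e_j .$$

This vector is orthogonal to $g_a$. Let $\Lambda=\lceil C_1\sqrt\ell\rceil$ for a large constant $C_1$, and let $\gamma=1/(32\Lambda s^2)$. Put $p=\mathbf 1+\Pi\xi/(2\Lambda)$, with $\xi$ uniform in $[-1,1]^n$. Call $a$ *good* if

$$|\langle\varphi_{aij},p\rangle|\ge\gamma\,|\Pi\varphi_{aij}|\qquad\text{for all distinct }i,j\in S_a.\tag{2}$$

For a unit vector $c$, the density of $\langle c,\xi\rangle$ is at most $1$, because hyperplane sections of a unit cube have volume at most $\sqrt2$ [Bal86]. Each inequality in (2) therefore fails with probability at most $4\Lambda\gamma$. Thus $a$ is good with probability at least $7/8$. By Hoeffding's inequality, $p\in[\frac12,\frac32]^n$ except with negligible probability.

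All these events concern linear tests, which we rescale to have norm in $[\frac12,1]$ when they are nonzero. Replace the cube by a grid of negligible mesh and apply Lemma 12. We obtain $p\in[\frac12,\frac32]^n$ for which at least half of $B$ is good.

For good $a$, let the *winner* $j_a$ maximize $|g_a(i)|/p_i$, and set $z_a=-p_{j_a}g_a/g_a(j_a)$. Comparing $j_a$ with $a$ shows that the multiplier of $g_a$ is at most $3/2$ in absolute value, and that $|g_a(j_a)|\ge1/3$. Hence $j_a\in S_a$, $\Pi_{j_aj_a}\ge g_a(j_a)^2/|g_a|^2\ge\rho/18$, and

$$z_a(j_a)=-p_{j_a},\qquad |z_a(i)|\le p_i\ \text{ for all } i,\qquad |z_a(i)|\le\tfrac18\ \text{ for } i\notin S_a.\tag{3}$$

Keep one index for each distinct winner. This retains a moderate fraction, since $j_a\in S_a$.

*Part 2: decoupling the winners.* Put $\lambda=\rho/18$, $\mu=\lambda^4/(768\ell^3)$ and $\kappa=\mu\gamma^2/4$. Apply Lemma 13 with

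$$\iota(a,a')=z_a(j_{a'})^2+\Pi_{j_aj_{a'}}^2,$$

whose sums are at most $|z_a|^2+1\le6/\rho$. Then apply Lemma 14 to the principal submatrix of $\Pi$ on the remaining winners. This leaves an index set $T$ whose set $J$ of winners satisfies $\Pi_{JJ}\succeq\mu I$.

For $a\in T$, let $h_a$ be the shortest vector of $V$ that vanishes at $j_a$ and agrees with $z_a$ on $J\setminus\{j_a\}$. The shortest-extension map from $\mathbb R^J$ to $V$ is linear and has norm at most $\mu^{-1/2}$. Hence

$$|h_a|\le\sqrt{\kappa/\mu}=\gamma/2 .$$

The vectors $y_a=z_a-h_a\in V$ satisfy

$$y_a(j_a)=-p_{j_a},\qquad y_a(j_{a'})=0\quad\text{for } a'\in T\setminus\{a\}.\tag{4}$$

The matrix with columns $z_a$ has norm at most $3/\rho$. Deleting the diagonal of a square submatrix at most doubles its norm. So the matrix with columns $y_a$ has norm at most the moderate number $K=\lceil(3/\rho)(1+2/\sqrt\mu)\rceil$.

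*Part 3: removing conflicts.* Our test vectors are the $e_i$ and the nonzero vectors $\Pi\varphi_{aij_a}$, for $a\in T$ and $i\in S_a\setminus\{j_a\}$. We rescale the latter to have norm in $[1,2]$, and say that $a$ *owns* them.

Let $\delta=\gamma/(C_2\ell)$ for a large constant $C_2$. A test $\psi$ is *heavy* for $a$ if $|\langle\psi,y_a\rangle|>\delta$. Each test is heavy for at most $4K^2/\delta^2$ indices. For each index, at most $K^2/\delta^2$ of the $e_i$ are heavy.

Say that $a$ *conflicts* with $a'\ne a$ if some $e_i$ is heavy for both, or if a test owned by $a$ is heavy for $a'$. The number of indices with which a given $a$ conflicts has a moderate bound. Lemma 13, applied to the conflict indicator with threshold $1/2$, gives a conflict-free set $T'\subseteq T$ that is a moderate fraction of $[n]$.

*Part 4: one simultaneous move.* Let $q=\delta^2/(4K^2)$. If $q|T'|<1$, a single elimination proves the lemma. Otherwise, let $\sigma_a$ for $a\in T'$ be independent, with values $1,-\frac12,0$ and probabilities $q,2q,1-3q$. They have mean zero and variance at most $2q$.

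The *light sum* of a test $\psi$ is $\sum\sigma_a\langle\psi,y_a\rangle$, taken over those $a\in T'$ that do not own $\psi$ and for which $\psi$ is not heavy. Its terms are at most $\delta$ in absolute value, and its variance is at most $2\delta^2$. By Bernstein's inequality, it exceeds $\gamma/4$ in absolute value with negligible probability.

Apply Lemma 12 to the light sums and to the number of indices with $\sigma_a=1$. We obtain an outcome in which all light sums are at most $\gamma/2$ in absolute value, and at least $q|T'|/2$ indices have $\sigma_a=1$. Output

$$u=p+\sum_{a\in T'}\sigma_ay_a\in\mathbf 1+V .$$

By (4), $u_{j_a}=0$ whenever $\sigma_a=1$. So $u$ has enough zeros, and it remains to show that $u_i\ge0$ for every $i$.

If $e_i$ is heavy for no index of $T'$, then $u_i\ge\frac12-\frac\gamma2>0$. Otherwise it is heavy for exactly one index $a$, and

$$u_i\ge p_i+\sigma_az_a(i)-\gamma .$$

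By (3) and $\gamma\le1/4$, this is nonnegative if $\sigma_a\ne1$ or $i\notin S_a$.

The remaining case is $\sigma_a=1$ and $i\in S_a\setminus\{j_a\}$. Write $\varphi=\varphi_{aij_a}$. Since $u_{j_a}=0$ and $\langle\varphi,z_a\rangle=0$,

$$u_i=\langle\varphi,u\rangle=\langle\varphi,p\rangle-\langle\varphi,h_a\rangle+\sum_{a'\in T'\setminus\{a\}}\sigma_{a'}\langle\varphi,y_{a'}\rangle .$$

The first term equals $\langle\varphi,p+z_a\rangle=p_i+z_a(i)\ge0$. By (2) it is therefore at least $\gamma|\Pi\varphi|$. The second term is at most $\frac\gamma2|\Pi\varphi|$ in absolute value. So is the third: it vanishes if $\Pi\varphi=0$, and otherwise it is a rescaled light sum, because $T'$ has no conflicts. Hence $u_i\ge0$. ∎

**Proof of Theorem 6.** While Prune has support $n'>(1+\varepsilon)m$, we have $\dim V\ge n'-m\ge\varepsilon n'/2$. By Lemma 4, it stops after $(\log(2m)/\varepsilon)^{O(1)}$ iterations. It is called only on $O(m)$ columns, and Lemma 5 bounds the lengths of its numbers independently of the number of iterations.

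Rescaling the clusters preserves $Ax=b$, since each cluster contributes its total weight times its mean. At most $2m$ clusters survive. A support of size $n'>8m$ therefore shrinks to at most $2m\lceil n'/4m\rceil\le3n'/4$, and the outer loop has $O(\ell)$ rounds.

The original columns are used only to form the means, to rescale and to shorten. Each of these takes $n(mL\ell)^{O(1)}$ processors. The final shortening bounds the length of the output. ∎

## Appendix C: Randomized Carathéodory

We need a parallel partial coloring lemma, in the spirit of the walks of [Ban10, LM15].

**Lemma 15.** *Let $k\le n$ and $y^0\in(-1,1)^k$. Let $Q\succeq0$ have trace at most $k$. Suppose that $c_1,\dots,c_n$ satisfy $\langle c_i,y\rangle^2\le y^T(I+Q)y$ for all $y$. In NC one can find $y\in[-1,1]^k$ with $\Omega(k/\ell)$ coordinates equal to $\pm1$ and $|\langle c_i,y-y^0\rangle|=O(\ell^2)$ for all $i$.*

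*Proof.* At the current point $y$, call $1-|y_a|$ the *slack* of $a$. Let $D$ be the diagonal matrix of slacks, and put $H=(I+DQD)^{-1}$. By Jensen's inequality, $\operatorname{tr}H^2\ge k/4$. The rows of $H$ have norm at most $1$. So do the vectors $HDc_i$, because

$$\langle c_i,DHv\rangle^2\le v^TH(I+DQD)Hv\le|v|^2 .$$

Apply Hoeffding's inequality and Lemma 12 to uniform signs $\sigma$. With $\Lambda$ as in Appendix B, we find $v=H\sigma$ such that

$$\|v\|_\infty\le\Lambda,\qquad |\langle c_i,Dv\rangle|\le\Lambda\ \text{ for all } i,\qquad |v|^2\ge k/8 .$$

Consider the two steps $y\pm Dv/(2\Lambda)$. Each leaves at least half of every slack. The two slack ratios of coordinate $a$ have product at most $1-v_a^2/(4\Lambda^2)$. Hence one of the steps multiplies the product of all slacks by at most $e^{-k/(64\Lambda^2)}$. Take that step.

Make $t=256\Lambda^2\ell$ steps. After each, round away from zero to a dyadic grid of mesh about $e^{-2t}n^{-2}$ times the smallest initial slack. This keeps the numbers short. It never increases a slack, and no slack shrinks by more than a factor $e$ in one step.

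The logarithms of the total shrinkage factors sum to at least $tk/(64\Lambda^2)$, and each is at most $t$. So at least $k/(128\Lambda^2)$ of them are at least $2\ell$. These coordinates have slack below $n^{-2}$, and we round them to $\pm1$.

Each step changes $\langle c_i,y\rangle$ by at most $1/2$. Since $|c_i|^2\le k+1$, all the roundings together change it by $O(1)$. ∎

**Proof of Lemma 7.** We first choose a suitable inner product, by the iteration of [CCLY19]. For positive weights $w$, let

$$\phi_i(w)=\max_{0\ne z\in V}\ \frac{z_i^2}{\sum_jw_jz_j^2}.$$

The numbers $w_i\phi_i(w)$ lie in $[0,1]$ and sum to $d$. Start with $w_i=1/n$. Repeatedly replace $w_i$ by $w_i\phi_i(w)$, rounded up to a positive multiple of $1/n$.

The product of $\phi_i$ over the first $\ell$ iterates is at most $n$. Unless $\phi_i$ vanishes identically, $1/\phi_i$ is concave, so $\log\phi_i$ is convex. Thus $\phi_i\le2$ at the average of these iterates. Let $w$ be twice that average. Then $\phi_i(w)\le1$ and $\sum_iw_i\le4d$.

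In the rest of this proof, $V$ carries the inner product $\sum_iw_iz_iz'_i$. Let $v_i\in V$ represent the functional $z\mapsto z_i$. Then $|v_i|\le1$ and $\sum_iw_i\langle v_i,z\rangle^2=|z|^2$.

Put $\delta=c/\ell^3$ for a small constant $c$, and $k=\lfloor\delta^4d^2/(16n)\rfloor$. If $k=0$, a single elimination suffices. Otherwise draw $i_1,\dots,i_k$ independently with probabilities $w_i|v_i|^2/d$, and put

$$\hat v_a=v_{i_a}/|v_{i_a}|,\qquad S_a=\{i:|\hat v_a(i)|>\delta\}.$$

We have $\mathbb E\langle \hat v_a,z\rangle^2=|z|^2/d$, and hence $\mathbb E|S_a|\le n/(d\delta^2)$.

Let $r_a$ be the projection of $\hat v_a$ onto the span of $\{v_i:i\in S_{a'},\ a'\ne a\}$. This span is independent of $\hat v_a$, so

$$\mathbb E|r_a|^2\le\frac{kn}{d^2\delta^2}\le\frac{\delta^2}{16}.$$

Call $a$ *good* if $|v_{i_a}|\ge1/4$ and $|r_a|\le\delta$. These conditions fail with probabilities at most $1/4$ and $1/16$. So at least half the indices are good with probability at least $3/8$.

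For each $i$, the sum $\sum_{a:\,i\notin S_a}\hat v_a(i)^2$ has independent terms of size at most $\delta^2$ and mean at most $k/d\le\delta^2$. By Chernoff's inequality, all these sums are $O(\ell\delta^2)$ with probability at least $7/8$. Repeat the sampling until both events hold.

For good $a$, the vector $g_a=\hat v_a-r_a$ vanishes on every other $S_{a'}$. It is at least $1/5$ at $i_a$, and at most $2\delta$ in absolute value outside $S_a$. Its largest absolute entry is therefore at some $j_a\in S_a$. Put $\alpha_a=-1/g_a(j_a)$, so that $|\alpha_a|\le5$. The vectors $\alpha_ag_a$ and $\alpha_ar_a$ are rational. Consider

$$z=\sum_{a\text{ good}}y_a\alpha_ag_a,\qquad |y_a|\le1 .$$

On $\bigcup_aS_a$, at most one term is nonzero in each coordinate. Hence $z_i\ge-1$ there, and $z_{j_a}=-y_a$. In particular, the coordinates $j_a$ are linearly independent on $V$.

For any other coordinate $i$,

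$$z_i^2\le O(\ell\delta^2)\sum_ay_a^2+2\Big|\sum_ay_a\alpha_ar_a\Big|^2\le O(\ell\delta^2)\,y^T(I+Q)y,$$

where $Q$ is the Gram matrix of the vectors $\alpha_ar_a/(5\delta)$. Its trace is at most the number of good indices.

Apply Lemma 15 with $y^0=0$. It gives $\Omega(k/\ell)$ coordinates $y_a=\pm1$, and $|z_i|=O(\delta\ell^{5/2})\le1$ outside $\bigcup_a S_a$. After replacing $y$ by $-y$ if necessary, at least half of those coordinates equal $1$. Output $\mathbf 1+z$. ∎

**Proof of Theorem 8.** Use Theorem 6 to reach support at most $2m$. Then alternate Lemmas 7 and 5. Let $d$ be the nullity of $A$ restricted to the current support, so the support has size at most $m+d$.

The eliminated coordinates are independent on $V$. Each round therefore lowers $d$ by at least $\max\{1,d^2/K\}$, where $K=\tilde O(m)$. Unless $d$ becomes zero, $1/d$ grows by at least $1/K$. After $\lceil K/(\varepsilon m)\rceil$ rounds we have $d\le\varepsilon m$. For $\varepsilon=m^{-1/2}$, at most $\sqrt m$ further rounds give $d=0$. ∎

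## Appendix D: Sample Spaces and Rounding

**Proof of Theorem 9.** If $I$ has children $I_1$ and $I_2$, then $\Phi_I$ is bilinear in $(\Phi_{I_1},\Phi_{I_2})$. So if the children's distributions have the correct means, their product has the correct mean of $\Phi_I$. Algorithm 1 preserves that mean exactly, and leaves at most $2\dim\Phi_I$ points. By induction, the root has the correct mean of $\Phi_{[N]}$, and hence of every $f_j$.

At each node, the columns and the target mean consist of entries of products of input matrices or of their expectations. Their lengths are polynomial in the input. By Theorem 6, so are the lengths of the output weights, with a bound that does not depend on the level. There are $O(\log N)$ levels.

The last reduction has $m+1$ equations, which gives the stated size. Using Theorem 8 for this reduction gives support $m+1$. ∎

**Proof of Theorem 11.** Let $n$ bound the numbers of elements and sets. Start with $y=0$. Call an element *floating* if $|y_i|<1$, and let $k$ be the number of floating elements.

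*Large $t$.* Let $\chi_S$ be the indicator of the floating elements of a set $S$. Apply Lemma 15 with $Q=\sum_S\chi_S\chi_S^T/t$ and $c_S=\chi_S/\lceil\sqrt t\rceil$. After $O(\ell^2)$ applications no element floats, and each application adds only polylogarithmically many bits. Every set then has sum $O(\sqrt t\,\ell^4)$ in absolute value. This is at most $2t-1$ when $t\ge C\ell^8$, for a suitable constant $C$.

*Small $t$.* For $t<C\ell^8$ we follow [BF81]. Call a set *active* if it has more than $t$ floating elements, and keep the sum of every active set equal to zero. There are $r\le tk/(t+1)$ active sets.

Use the $2k$ nonnegative variables $(1\pm y_i)/2$ for the floating elements. They satisfy $k+r$ equations with small integer data: one for each floating element and one for each active set. Apply Theorem 6 with $\varepsilon=1/(4t+4)$. The new support has size at most $k+r+2\varepsilon k$.

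An element still floats exactly when both its variables are positive. So at most

$$r+2\varepsilon k\le\Big(1-\frac1{2t+2}\Big)k$$

elements still float, and $O(t\ell)$ rounds finish the coloring.

When a set becomes inactive, its sum is zero and it has at most $t$ floating elements. Each of them later changes by less than $2$. The final sum is an integer of absolute value less than $2t$. ∎
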